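\documentclass[12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A short proof of the minimax properties \\ of gamma kernel density estimators under $L^p$ loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, elementary proof of the theorem of Ouimet (arXiv:2602.10103, 2026) on the minimaxity of Chen's gamma kernel density estimator over $\beta$-H\"older classes under $L^p$ loss. Because the kernel is nonnegative, the fluctuations of the estimator are controlled by its mean and by the height of the kernel. One pointwise bound then covers the whole half-line and all admissible losses, without Stirling's formula or Rosenthal's inequality. The proof also reaches the curve $\beta=(p-3)/(p-2)$, $3<p<4$, which was left open. A converse shows that the resulting region of pairs $(p,\beta)$ is exact.
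\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

\subsection{Overview}

Consider the estimation of a density $f$ on $[0,\infty)$ from a random sample $X_1,\ldots,X_n$. A symmetric kernel puts mass on the negative axis, which biases the estimate near the origin. Asymmetric kernels avoid this by changing shape with the point of estimation. The standard examples are the beta kernel of \citet{Chen1999} on $[0,1]$ and the gamma kernel of \citet{Chen2000} on $[0,\infty)$.

These kernels become tall and narrow near the boundary, so their rate optimality depends on the loss exponent $p$ as well as on the smoothness $\beta$. The question was studied for beta kernels by \citet{BK2011}, whose result was corrected and extended to Dirichlet kernels by \citet{BGKO2023}. For gamma kernels, \citet[Theorem~1]{Ouimet2026} proved that the minimax rate $n^{-\beta/(2\beta+1)}$ is attained if $\beta\leq 2$ and either $p<3$, or $3\leq p<4$ and $\beta>(p-3)/(p-2)$. The same paper shows that the rate is missed if $p\geq4$ or $\beta>2$, and leaves the other pairs open.

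Ouimet's proof of minimaxity, the only one we know of, follows the scheme of \citet{BGKO2023}. Stirling's formula gives three estimates of the kernel: its supremum, its $L^2$ norm and its tail. These are inserted in Rosenthal's inequality, and the result is integrated separately over $[0,1]$, $[1,3]$ and $[3,\infty)$. The ranges $1\leq p<2$, $2\leq p<3$ and $3\leq p<4$ are then treated in turn, the last by interpolating between two bounds on the kernel.

\subsection{Contributions}

Our aim is to prove this theorem with less machinery; see Theorem~\ref{thm:minimax}. Three observations shorten the argument.
\begin{enumerate}
\item The variance of a sum of independent variables with values in $[0,v]$ is at most $v$ times its mean. The decay of the variance at infinity is therefore inherited from the bias bound. The $L^2$ norm and the pointwise tail of the kernel are not needed, and the stochastic integral is not split.
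\item Over one standard deviation to the right of its mode, the kernel drops by a factor of at most $e$. Since it integrates to one, this bounds its height with no estimate of the gamma function.
\item After the error is divided by the target rate, the inequality $|z|^p\leq|z|+|z|^q$ reduces every admissible loss to one exponent $q\in(3,4)$. For that exponent, second and fourth moments suffice, and the condition on $(p,\beta)$ is read off from one explicit integral.
\end{enumerate}
The proof takes about a page and includes the critical curve $\beta=(p-3)/(p-2)$. Proposition~\ref{prop:converse} shows that the estimator is not minimax for any other pair. This recovers Propositions~1 and~2 of \citet{Ouimet2026} and settles the problem stated in Remark~4 there.

\subsection{Outline}

Section~\ref{sec:definitions} fixes the notation. The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:future}. Section~\ref{sec:proofs} contains the proofs. For completeness, the classical minimax lower bound is proved in the Appendix.

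\section{Definitions and notation}\label{sec:definitions}

The observations $X_1,\ldots,X_n$ are independent with common density $f$. For a bandwidth $b>0$ and $x,t\geq0$, the gamma kernel and the corresponding estimator are
\[
K_b(x,t)=\frac{t^{x/b}e^{-t/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad
\hat f_{n,b}(x)=\frac1n\sum_{i=1}^nK_b(x,X_i).
\]
A random variable $\xi_x$ with density $K_b(x,\cdot)$ is gamma distributed with shape $x/b+1$ and scale $b$. With $h=h(x)=\sqrt{b(x+b)}$, it satisfies
\begin{equation}\label{eq:gamma}
\EE(\xi_x)=x+b,\qquad \Var(\xi_x)=h^2,\qquad \EE(e^{-\xi_x/b})=2^{-x/b-1}.
\end{equation}
The mean, the fluctuation and the variance of the estimator are denoted by
\[
g(x)=\EE[\hat f_{n,b}(x)]=\EE[f(\xi_x)],\qquad Z(x)=\hat f_{n,b}(x)-g(x),\qquad \sigma^2(x)=\EE[Z(x)^2].
\]
The argument $x$ is often omitted. Note that $g$ depends on $f$ and $b$, but not on $n$.

For $\beta,L>0$, let $m$ be the largest integer strictly less than $\beta$. As in \citet{Ouimet2026}, $\Sigma(\beta,L)$ consists of the densities $f$ that vanish on $(1,\infty)$, have $m$ derivatives on $(0,\infty)$, and satisfy
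\[
\max_{0\leq k\leq m}|f^{(k)}(x)|\leq L,\qquad |f^{(m)}(x)-f^{(m)}(y)|\leq L|x-y|^{\beta-m},\qquad x,y>0.
\]
Let $\|\cdot\|_p$ be the norm of $L^p([0,\infty))$, $1\leq p<\infty$. The risk of an estimator $f_n$ is $R_n(f_n,f)=\{\EE\|f_n-f\|_p^p\}^{1/p}$. Its supremum over $f\in\Sigma(\beta,L)$ is $R_n\{f_n,\Sigma(\beta,L)\}$, and the infimum of the latter over all estimators is $r_n\{\Sigma(\beta,L)\}$. We write
\[
\varphi_n=n^{-\beta/(2\beta+1)},
\]
and we fix a density $f_0\in C^\infty([0,\infty))$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. The letters $c$ and $C$ stand for positive constants that may vary between occurrences and never depend on $n$, $b$, $x$ or $f$.

\section{Main results}\label{sec:main}

The benchmark is the following classical lower bound; see \citet{IH1981} and \citet[Chapter~2]{Tsybakov2009}. It does not involve the gamma kernel, and \citet{Ouimet2026} takes the minimax rate from these sources.

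\begin{lemma}\label{lem:lower}
For each $\beta>0$, there are $L_0(\beta),c_0>0$ such that, for $L\geq L_0(\beta)$, the class $\Sigma(\beta,L)$ contains $f_0$ and, for every $n\in\N$ and every estimator $f_n$,
\[
\sup_{f\in\Sigma(\beta,L)}\EE\|f_n-f\|_{L^1([0,1])}\geq c_0\varphi_n .
\]
In particular, $r_n\{\Sigma(\beta,L)\}\geq c_0\varphi_n$ for every $p\geq1$.
\end{lemma}

Define
\[
\mathcal M=\left\{(p,\beta)\in[1,4)\times(0,2]:\ p\leq3\ \text{ or }\ \beta\geq\frac{p-3}{p-2}\right\}.
\]
This is the region in Theorem~1 of \citet{Ouimet2026}, together with the curve $\beta=(p-3)/(p-2)$, $3<p<4$.

\begin{theorem}\label{thm:minimax}
Let $(p,\beta)\in\mathcal M$, $L>0$ and $b_n=\kappa\,n^{-2/(2\beta+1)}$, where $\kappa>0$ is arbitrary. There is a constant $C=C(p,\beta,L,\kappa)$ such that $R_n(\hat f_{n,b_n},f)\leq C\varphi_n$ for all $f\in\Sigma(\beta,L)$ whenever $b_n\leq1$. Consequently, if $L\geq L_0(\beta)$, then
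\[
\limsup_{n\to\infty}\frac{R_n\{\hat f_{n,b_n},\Sigma(\beta,L)\}}{r_n\{\Sigma(\beta,L)\}}<\infty .
\]
\end{theorem}

Outside $\mathcal M$, no choice of bandwidth gives this rate.

\begin{proposition}\label{prop:converse}
Let $p\geq1$ and $\beta>0$ with $(p,\beta)\notin\mathcal M$, and let $L\geq L_0(\beta)$. For every sequence $(b_n)_{n\in\N}\subseteq(0,\infty)$,
\[
\lim_{n\to\infty}\frac{R_n\{\hat f_{n,b_n},\Sigma(\beta,L)\}}{\varphi_n}=+\infty .
\]
\end{proposition}

By the classical upper bound $r_n\{\Sigma(\beta,L)\}\leq C\varphi_n$ \citep{IH1981}, the denominator can be replaced by the minimax risk. That bound is not used in any proof below.

\begin{remark}
The individual tools are not new. The Taylor bound on the bias for bounded $x$ is the one used by \citet{BK2011} and \citet{Ouimet2026}, and the bound for large $x$ is Chernoff's device. The height bound \eqref{eq:height} is an instance of a known property of log-concave densities \citep[see][]{BC2015}. Inequality \eqref{eq:q} is the easy case $q\leq4$ of the inequality of \citet{Rosenthal1970}, in the form given by \citet{BH1979}. Both are proved directly below.

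In Proposition~\ref{prop:converse}, the obstructions for $p\geq4$ and $\beta>2$ are those identified by \citet{BK2011}. The first absolute moment is bounded below by the fourth moment method \citep{Berger1997}. The use of a minimax bound to trade bias against stochastic error is discussed by \citet{DSH2023}; here it is combined with a change of sample size.
\end{remark}

\section{Discussion and future research directions}\label{sec:future}

\subsection{The critical curve}

The threshold $\beta=(p-3)/(p-2)$ comes from a single observation. If $\beta<1/2$, the bandwidth of Theorem~\ref{thm:minimax} satisfies $nb\to0$. With probability of order $nb$, an observation falls in $[b,2b]$ and creates a spike of height of order $(nb)^{-1}$ on $[0,b]$. This contributes $nb\cdot b\cdot(nb)^{-p}$ to the $p$th power of the risk. For $p>3$, that contribution has larger order than $\varphi_n^p$ exactly when $\beta<(p-3)/(p-2)$. Case~2 in Section~\ref{sec:proof.prop} gives the rigorous version.

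\subsection{Other kernels}

The last step of the proof of Theorem~\ref{thm:minimax} uses only the nonnegativity of the kernel, its height and the bias bound. It would be interesting to apply the same approach to Dirichlet kernels, for which \citet{BGKO2023} also leave a range of pairs $(p,\beta)$ undecided. There, faces of different dimensions have to be taken into account.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Fix $f\in\Sigma(\beta,L)$ and $x>0$. Steps~1 and~2 hold for all $n$, $b$ and $\beta$.

\bigskip\noindent
\textbf{Step 1: Height of the kernel.}
The density $K_b(x,\cdot)$ is largest at $t=x$. For $t\in[x,x+h]$, the inequalities $\ln(t/x)\geq(t-x)/t$ and $h\geq b$ give
\[
\ln\frac{K_b(x,t)}{K_b(x,x)}=\frac{x\ln(t/x)-(t-x)}{b}\geq-\frac{(t-x)^2}{bt}\geq-\frac{h^2}{b(x+h)}\geq-1 .
\]
Hence $1\geq\int_x^{x+h}K_b(x,t)\,\rd t\geq hK_b(x,x)/e$, so that
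\begin{equation}\label{eq:height}
0\leq K_b(x,t)\leq e/h,\qquad t\geq0 .
\end{equation}

\bigskip\noindent
\textbf{Step 2: Second and fourth moments.}
By \eqref{eq:height}, $\hat f_{n,b}(x)$ is the sum of the independent variables $Y_i=K_b(x,X_i)/n\in[0,v]$, where $v=e/(nh)$. We have $\sigma^2\leq n\EE(Y_1^2)$ and $\EE(Z^4)\leq n\EE[(Y_1-\EE Y_1)^4]+3\sigma^4$. Since $Y_1^2\leq vY_1$ and $|Y_1-\EE Y_1|\leq v$, it follows that
\begin{equation}\label{eq:moments}
\sigma^2\leq vg,\qquad \EE(Z^4)\leq\sigma^2(v^2+3\sigma^2).
\end{equation}

\bigskip\noindent
\textbf{Step 3: Control of the mean.}
Let $b\leq1$ and $\beta\leq2$, and put $\rho=b^{\beta/2}\in[b,1]$. We claim that
\begin{equation}\label{eq:mean}
|g(x)-f(x)|\leq C\rho\,e^{-x/3},\qquad\text{and hence}\qquad g(x)\leq Ce^{-x/3}.
\end{equation}
The second bound follows from the first because $f\leq L$ and $f$ vanishes on $(1,\infty)$.

The definition of $\Sigma(\beta,L)$ gives $|f(t)-f(x)-d\,(t-x)|\leq L|t-x|^\beta$ for all $t>0$, where $d=0$ if $\beta\leq1$ and $d=f'(x)$ otherwise. For $x\leq3$, Jensen's inequality and \eqref{eq:gamma} thus yield
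\[
|g(x)-f(x)|\leq Lb+L(h^2+b^2)^{\beta/2}\leq6L\rho .
\]
For $x>3$, we have $f(x)=0$. Using $f(t)\leq Le^{(1-t)/b}$, then $\ln2>2/3$, and finally $e^{1-1/b}\leq b$, we get
\[
0\leq g(x)\leq Le^{1/b}2^{-x/b}\leq Le^{-x/(3b)}\leq Le^{-x/3}e^{1-1/b}\leq L\rho\,e^{-x/3}.
\]
This proves \eqref{eq:mean}.

\bigskip\noindent
\textbf{Step 4: Conclusion.}
Take $b=b_n\leq1$. Then $\rho=\kappa^{\beta/2}\varphi_n$ and $1/(n\sqrt b)=\kappa^{-\beta-1/2}\rho^2$. By the definition of $v$, \eqref{eq:moments} and \eqref{eq:mean},
\begin{equation}\label{eq:scales}
v/\rho\leq C\rho\,(x+b)^{-1/2},\qquad (\sigma/\rho)^2\leq C(x+b)^{-1/2}e^{-x/3}.
\end{equation}
Let $q=\max(p,3+\beta/3)$. Since $(p,\beta)\in\mathcal M$, we have $3<q<4$ and $\beta(q-2)\geq q-3$. H\"older's inequality and \eqref{eq:moments} give
\begin{equation}\label{eq:q}
\EE|Z|^q\leq\{\EE(Z^2)\}^{2-q/2}\{\EE(Z^4)\}^{q/2-1}\leq\sigma^2(v^2+3\sigma^2)^{q/2-1}\leq3\sigma^q+\sigma^2v^{q-2}.
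\end{equation}
Apply $|z|^p\leq|z|+|z|^q$ to $z=Z/\rho$, and use $\EE|Z|\leq\sigma$, \eqref{eq:q} and \eqref{eq:scales}. For every $x>0$, this yields
\[
\EE|Z(x)/\rho|^p\leq C(x^{-1/4}+x^{-q/4})e^{-x/6}+C\rho^{q-2}(x+b)^{-(q-1)/2}.
\]
The first term is integrable on $(0,\infty)$ because $q<4$. For the second,
\[
\rho^{q-2}\int_0^\infty(x+b)^{-(q-1)/2}\,\rd x=\frac{2}{q-3}\,b^{\{\beta(q-2)-(q-3)\}/2}\leq\frac2{q-3}.
\]
Thus $\EE\|Z\|_p^p\leq C\rho^p$. As $\|g-f\|_p\leq C\rho$ by \eqref{eq:mean}, the triangle inequality gives $R_n(\hat f_{n,b_n},f)\leq C\varphi_n$. Dividing by $r_n\{\Sigma(\beta,L)\}\geq c_0\varphi_n$ gives the last assertion. \qed

\subsection{Proof of Proposition~\ref{prop:converse}}\label{sec:proof.prop}

Suppose that $R_n\{\hat f_{n,b_n},\Sigma(\beta,L)\}\leq A\varphi_n$ for some $A>0$ and all $n$ in an infinite set. Below, $n$ is large and belongs to this set, constants may depend on $A$, and we write $b=b_n$ and $w=1/(n\sqrt b)$. By Jensen's inequality,
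\begin{equation}\label{eq:assumed}
\|g-f\|_{L^1([0,1])}\leq\EE\|\hat f_{n,b}-f\|_{L^1([0,1])}\leq A\varphi_n,\qquad f\in\Sigma(\beta,L).
\end{equation}

\bigskip\noindent
\textbf{Step 1: Upper bound on the bandwidth.}
Consider the estimator $\hat f_{N,b}$ with the same bandwidth and $N=\lceil\e n\rceil$ observations. Its mean is still $g\leq L$, and its variance is at most $eL/(N\sqrt{bx})$ by \eqref{eq:moments}. Lemma~\ref{lem:lower} and \eqref{eq:assumed} give
\[
c_0\varphi_N\leq A\varphi_n+CN^{-1/2}b^{-1/4}.
\]
Fix $\e>0$ so small that $c_0\varphi_N\geq2A\varphi_n$ for large $n$. Then
\begin{equation}\label{eq:bandwidth}
w\geq c\varphi_n^2,\qquad\text{that is,}\qquad b\leq Cn^{-2/(2\beta+1)}.
\end{equation}
In particular, $b\to0$.

\bigskip\noindent
\textbf{Step 2: Lower bounds on moments.}
From now on, $f=f_0$. For large $n$ and all $x\in(0,1/4]$, the interval $J=\{t\geq0:|t-x-b|\leq2h\}$ lies in $[0,1/2]$, where $f_0=1$. Chebyshev's inequality gives $\int_JK_b(x,t)\,\rd t\geq3/4$. By H\"older's inequality,
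\begin{equation}\label{eq:power}
\EE[K_b(x,X_1)^s]\geq\int_JK_b(x,t)^s\,\rd t\geq(3/4)^s(4h)^{1-s},\qquad s\geq1 .
\end{equation}
Take $s=2$. Since $g\leq L$ and $h\to0$ uniformly on $(0,1/4]$, we obtain
\begin{equation}\label{eq:variance}
\sigma^2(x)\geq\frac{c}{nh}=c\,w\,(x+b)^{-1/2},\qquad x\in(0,1/4].
\end{equation}

\bigskip\noindent
\textbf{Step 3: Contradiction.}
Every pair outside $\mathcal M$ falls under one of the following cases.

\medskip
\emph{Case 1: $p\geq4$.}
Jensen's inequality gives $\EE|\hat f_{n,b}(x)-f_0(x)|^p\geq\sigma^p(x)$. By \eqref{eq:bandwidth} and \eqref{eq:variance},
\[
A^p\geq\varphi_n^{-p}R_n(\hat f_{n,b},f_0)^p\geq c\int_0^{1/4}(x+b)^{-p/4}\,\rd x\longrightarrow\infty,
\]
a contradiction.

\medskip
\emph{Case 2: $3<p<4$ and $\beta<(p-3)/(p-2)$.}
Here $\beta<1/2$, so $nb\to0$ by \eqref{eq:bandwidth}. Let $x\in(0,b]$, so that $h\leq\sqrt2\,b$. Since $(\sum_iY_i)^p\geq\sum_iY_i^p$ for nonnegative terms, \eqref{eq:power} yields $\EE[\hat f_{n,b}(x)^p]\geq c(nb)^{1-p}$, which tends to infinity. Hence
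\[
\EE|\hat f_{n,b}(x)-1|^p\geq2^{1-p}\,\EE[\hat f_{n,b}(x)^p]-1\geq c(nb)^{1-p}.
\]
Integrating over $(0,b]$ and using \eqref{eq:bandwidth} again, we reach the contradiction
\[
A^p\geq c\,\varphi_n^{-p}\,n^{1-p}b^{2-p}\geq c\,n^{\{p-3-\beta(p-2)\}/(2\beta+1)}\longrightarrow\infty .
\]

\medskip
\emph{Case 3: $\beta>2$.}
For $x\in[1/8,1/4]$, both $v$ and $\sigma^2$ lie between $cw$ and $Cw$, by \eqref{eq:moments} and \eqref{eq:variance}. H\"older's inequality $\sigma^2\leq(\EE|Z|)^{2/3}\{\EE(Z^4)\}^{1/3}$ and \eqref{eq:moments} then give
\[
(\EE|Z|)^2\geq\frac{\sigma^4}{v^2+3\sigma^2}\geq c\min(w,1).
\]
On the other hand, $\EE\|Z\|_{L^1([0,1])}\leq2A\varphi_n$ by \eqref{eq:assumed}. Therefore $w\leq C\varphi_n^2$, that is, $b\geq cn^{-2/(2\beta+1)}$. As $\beta>2$, this implies $\varphi_n/b\to0$.

Now fix $x\in(0,1)$. The fourth central moment of $\xi_x$ is $3h^4+6b^2h^2$, so $\EE|\xi_x-x|^3\leq Cb^{3/2}$. Taylor's formula and \eqref{eq:gamma} give
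\[
\frac{g(x)-f_0(x)}{b}\longrightarrow f_0'(x)+\frac x2f_0''(x)=\frac12\{xf_0(x)\}''.
\]
Since $\|g-f_0\|_{L^1([0,1])}/b\leq A\varphi_n/b\to0$, Fatou's lemma shows that this continuous limit vanishes on $(0,1)$. Thus $xf_0(x)$ is affine on $[0,1]$. It is zero at both endpoints, hence identically zero, which is impossible because $f_0$ is a density. \qed

\appendix

\section{Proof of the technical lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We use the hypercube argument of \citet{Assouad1983}. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$ such that $\int\psi=0$ and $|\psi|\leq1/2$. Let $k=\lceil n^{1/(2\beta+1)}\rceil$ and $\delta=1/(2k)$. For $0\leq j<k$ and $\omega\in\{0,1\}^k$, set
\[
I_j=[j\delta,(j+1)\delta],\qquad\psi_j(x)=\delta^\beta\psi(x/\delta-j),\qquad f_\omega=f_0+\sum_{j=0}^{k-1}\omega_j\psi_j .
\]
Each $f_\omega$ is a density. The function $u=f_\omega-f_0$ satisfies $|u^{(\ell)}|\leq C\delta^{\beta-\ell}$ for $0\leq\ell\leq m+1$, so
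\[
|u^{(m)}(x)-u^{(m)}(y)|\leq C\delta^{\beta-m}\min(1,|x-y|/\delta)\leq C|x-y|^{\beta-m},
\]
where $C$ depends only on $\beta$. Hence $f_0$ and all the $f_\omega$ belong to $\Sigma(\beta,L_0)$ for some $L_0=L_0(\beta)$.

Suppose that $\omega$ and $\omega'$ differ only in coordinate $j$, with $\omega_j=0$. Let $\Lambda$ be the likelihood ratio of the sample under $f_{\omega'}$ with respect to $f_\omega$. Since $f_\omega=1$ on $I_j$ and $\|\psi_j\|_2^2\leq1/(4n)$, we have $\EE_\omega(\Lambda^2)=(1+\|\psi_j\|_2^2)^n\leq2$. Therefore $\EE_\omega\min(1,\Lambda)=1-\EE_\omega|\Lambda-1|/2\geq1/2$. By the triangle inequality, every estimator $f_n$ satisfies
\[
\EE_\omega\int_{I_j}|f_n-f_\omega|+\EE_{\omega'}\int_{I_j}|f_n-f_{\omega'}|\geq\|\psi_j\|_1\,\EE_\omega\min(1,\Lambda)\geq\tfrac12\delta^{\beta+1}\|\psi\|_1 .
\]
Averaging over the hypercube and summing over $j$ gives
\[
\max_\omega\EE_\omega\|f_n-f_\omega\|_{L^1([0,1])}\geq\tfrac14k\delta^{\beta+1}\|\psi\|_1=\tfrac18\delta^\beta\|\psi\|_1\geq c_0\varphi_n .
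\]
The bound on $r_n\{\Sigma(\beta,L)\}$ follows because $R_n(f_n,f)\geq\EE\|f_n-f\|_{L^1([0,1])}$.
\end{proof}

\end{document}
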